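\documentclass[amsmath,amssymb,pre]{revtex4}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}
\newcommand{\e}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\HH}{{\cal H}}
\newcommand{\NN}{{\cal N}}
\newcommand{\RR}{{\cal R}}
\newcommand{\Sym}{{\rm Sym}}

\begin{document}

\title{Gradient queries reproduce typical TAP states only at the supersymmetric threshold \\ in mixed spherical spin-glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We determine which typical TAP states of a mixed spherical spin-glass in zero field can be reproduced, up to all finite local tests, by an algorithm that evaluates $o(N)$ gradients. Typical refers to the Gaussian law behind the annealed complexity. A state is reproducible if and only if it is marginal, it obeys the supersymmetric Ward identity, and an explicit mode-coupling inequality holds; in the $3+4$ model the inequality is automatic. Moreover, every approximate TAP solution found by such an algorithm, with self-overlap away from $0$ and $1$, is marginal and has a divergent longitudinal susceptibility, whether or not it is typical.
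\end{abstract}

\maketitle

The metastable states of a mean-field spin-glass can be approached in two ways. One can count them, by computing the complexity of the Thouless-Anderson-Palmer (TAP) equations \cite{tap}, and learn what a typical state of given free energy looks like. Or one can search for them, by running a dynamics, and examine the states that turn up. In the pure $p$-spin spherical model the two approaches agree. Relaxation stops at the threshold, which is the level where the counted states become marginal \cite{kpv,cs,ck}; in the low temperature limit this is a theorem of Sellke \cite{sellke}. The general idea that the states one finds resemble the states one counts is known as the Edwards hypothesis \cite{edwards}.

For mixtures of interactions the situation is much less clear. Annibale, Gualdi and Cavagna \cite{agc} added an $r$-body term to the $p$-spin model and found two branches of stable states. The lower one respects the Becchi-Rouet-Stora-Tyutin (BRST) supersymmetry. The upper one breaks it, as do the states of the Sherrington-Kirkpatrick model, where the breaking comes with a zero mode correlated with the magnetization \cite{abm,pr}. They proposed that the junction of the two branches is the general meaning of the threshold, and that the states lying there are the dynamically relevant ones. Later work has cast doubt on this proposal. Marginal minima occupy a whole interval of energies \cite{aba}, different quenches appear to select different points of it \cite{ffr}, and the asymptotic solutions of the dynamical equations have several phases \cite{lang}. Kent-Dobias \cite{kd} found that the neighbourhood of a typical marginal minimum changes character at the threshold, but left open whether the dynamics is attracted by typical minima at all. On the rigorous side, the best energy available to Lipschitz algorithms is known \cite{subag,hs1}, and in general it differs from the threshold. Huang and Sellke \cite{hs2} proved that Langevin dynamics finds no gapped minimum in bounded time. These rigorous results do not single out the threshold among the marginal states.

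In this paper we show that the supersymmetry does single it out. We consider all algorithms that access the disorder through $o(N)$ gradients, and we ask whether the output can pass every finite local test of being a typical state. For every finite mixture in zero field, at every positive temperature, we find a necessary and sufficient condition (Theorem 2). It can hold only at the junction identified in \cite{agc}, and in the $3+4$ model it always holds there. Two further results assume no typicality. Every approximate solution that is found, with self-overlap away from $0$ and $1$, has soft modes correlated with its magnetization (Theorem 1). And for a weak perturbation $\e$ of the $p$-spin model, the highest approximate TAP minima that can be found at the threshold self-overlap have the threshold free energy, up to $o(\e^2)$ (Theorem 3).

One remark may help the reader. Besides the static supersymmetry there is a dynamical one, which encodes the fluctuation-dissipation relation \cite{kurchan}, and in \cite{agc} the two are kept apart. Our construction of threshold states connects them. We build a trajectory obeying a fluctuation-dissipation relation at an effective temperature, as aging and weakly driven glasses are predicted to do \cite{ck,bbk}. This relation turns out to produce exactly the static Ward identity at the end point of the trajectory.

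\bigskip

We rescale the spins so that they lie on the unit sphere of $\mathbb R^N$, and we write $h=-\beta H/N$. The model is a finite sum $h=\sum_{p\ge2}h_p$ of independent centered Gaussian homogeneous polynomials, with
\beq
\overline{h_p(x)h_p(y)}=\frac1N\,\xi_p(\ip xy)\ ,\qquad \xi_p(t)=a_pt^p\ ,\qquad \xi=\sum_p\xi_p\neq0\ .
\eeq
We call it {\it mixed} if at least two of the $a_p$ are nonzero. With the usual convention of keeping repeated indices in the couplings, the model of \cite{agc} is
\beq
\xi(t)=\frac{\beta^2}2\left(t^p+\e^2t^r\right)\ .
\label{pr}
\eeq
For a magnetization $m$ with self-overlap $q=|m|^2\in(0,1)$, the TAP free energy density is $f=-F(m)/\beta$, where
\beq
F(m)=h(m)+\frac12\log(1-q)+\frac12\left[\xi(1)-\xi(q)-(1-q)\xi'(q)\right]\ .
\eeq
Its gradient is $\nabla h(m)-\mu(q)m$, with $\mu(q)=(1-q)^{-1}+(1-q)\xi''(q)$. Putting $s=\sqrt{\xi''}$, we have
\beq
\mu(q)-2s(q)=\frac{[1-(1-q)s(q)]^2}{1-q}\ge0\ ,
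\label{gap}
\eeq
with equality exactly at the zeros of the Plefka parameter \cite{plefka},
\beq
x_P(q)=1-(1-q)^2\xi''(q)\ .
\eeq
A state with $x_P=0$ is called {\it marginal}.

Consider a mixed model, fix $m$ with $|m|^2=q$, and condition the disorder on $\nabla F(m)=0$ and $F(m)=-\beta f$. This is the Gaussian law that enters the Kac-Rice formula for the annealed complexity, and we take it as the definition of the {\it typical state} $(q,f)$. The conditional mean of $h(x)$ is $\pi(\ip xm)$, where
\beq
\pi(c)=u\,\xi(c)+b\,c\,\xi'(c)\ .
\label{pi}
\eeq
The numbers $u$ and $b$ are fixed by $\pi(q)=h(m)$ and $\pi'(q)=\mu(q)$. They are the Lagrange multipliers of the free energy and of the TAP equation. In our normalization the Ward identity of \cite{agc}, which equates the overlap between multiplier and magnetization to the susceptibility, reads $bq=1-q$. A {\it threshold state} is a typical state that is both marginal and supersymmetric,
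\beq
x_P(q)=0\ ,\qquad bq=1-q\ .
\label{th}
\eeq
There is one for each zero of $x_P$ in $(0,1)$. It has
\beq
u=\frac1{(1-q)\xi'(q)}-\frac{1-q}q\ ,\qquad h(m)=u\,\xi(q)+(1-q)\xi'(q)\ ,
\eeq
and we call its free energy $f_{th}$.

A {\it sublinear algorithm} is a randomized procedure that makes $K_N=o(N)$ adaptive queries and then outputs a vector $m$. In each query it chooses $p$ and $x\in\mathbb R^N$, and is told $\nabla h_p(x)$. There is no restriction on the computations made between queries. This class contains message passing, as well as gradient descent and Langevin dynamics with any temperature schedule, when they are started independently of the disorder and discretized in $o(N)$ steps. A product $\nabla^2h_p(x)y$ costs $p$ queries, since $\nabla h_p(x+ty)$ is a polynomial in $t$. Limits as $N\to\infty$ are meant in probability, and w.h.p.\ means with probability tending to one.

\begin{theorem}
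Fix $\xi$, mixed or pure, and a compact interval $I\subset(0,1)$. There is $c_0>0$ with the following property. Suppose that the output of a sublinear algorithm satisfies $|m|^2\in I$ w.h.p.\ and $|\nabla F(m)|\to0$. Then $x_P(|m|^2)\to0$ and, for every fixed $\eta\in(0,1]$, w.h.p.,
\beq
{\rm Im}\,\big\langle m,(\nabla^2F(m)-i\eta)^{-1}m\big\rangle\ \ge\ c_0\,\eta^{-1/5}\ .
\label{gold}
\eeq
\end{theorem}

To compare an output with a typical state we use finite experiments. Let $h'$ be an independent copy of $h$, which serves as a random perturbation. A {\it probe} is a finite list of instructions, independent of $N$, that generates vectors starting from $m$. Each new vector is a fresh Gaussian vector of covariance ${\rm Id}/N$, or a fixed linear combination of earlier vectors, or the value of some $\nabla h_p$ or $\nabla h'_p$ at an earlier vector. The {\it readings} of the probe are the scalar products of these vectors. Probes measure the energy of each component, the moments of the Hessian in any computed direction, and the correlations and responses along a bounded number of gradient or Langevin steps started at $m$.

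In a typical state all readings have deterministic limits (Lemma 3). We say that the state is {\it reproducible} if there is a sublinear algorithm at whose output every probe has these same limits.

\begin{theorem}
Let $\xi$ be mixed, $q\in(0,1)$ and $f\in\mathbb R$. The typical state $(q,f)$ is reproducible if and only if it is a threshold state and
\beq
\xi'(c)\ \le\ \frac{c}{(1-q+uq)\,\big(1-q+u(q-c)\big)}\qquad\hbox{for all } 0\le c\le q\ .
\label{mc}
\eeq
In that case any number of queries $K_N\to\infty$ is enough, and the output can be taken to be an approximate local minimum of the free energy, in the sense that $\lambda_{\max}(\nabla^2F(m))\le o(1)$.
\end{theorem}

The two sides of (\ref{mc}) are tangent at $c=q$. For $u=1$ the inequality becomes $\xi'(c)\le c/(1-c)$, familiar from the mode-coupling theory of the dynamical transition. We shall see that in the model (\ref{pr}) it holds for all $\e$ and $\beta$ when $r=p+1$, and that it can fail when $r$ is much larger than $p$.

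\begin{theorem}
In the model (\ref{pr}) let $p,r\ge3$ be distinct, and fix $\beta$ so large that $x_P$ takes negative values at $\e=0$. Let $q_\e$ be the largest zero of $x_P$ in $(0,1)$, and $f_{th}(\e)$ the corresponding threshold. Let $f^*(\e)$ be the supremum of the numbers $f$ for which some sublinear algorithm achieves
\[
|m|^2\to q_\e\ ,\qquad |\nabla F(m)|\to0\ ,\qquad \lambda_{\max}(\nabla^2F(m))\le o(1)\ ,\qquad F(m)\to-\beta f\ .
\]
Then $f_{th}(\e)\le f^*(\e)\le f_{th}(\e)+o(\e^2)$ as $\e\to0$, $\e\neq0$.
\end{theorem}

The scale $\e^2$ is the relevant one here. For $r>p$, a direct expansion shows that the threshold differs at this order from the value $h=\int_0^{q_\e}s$ reached by the algorithm of \cite{subag}.

\bigskip

The proofs rest on a deterministic description of what a sublinear algorithm can see. The description combines Gaussian conditioning, as introduced for the TAP iteration by Bolthausen \cite{bolt}, with a basis of trees similar to that of Jones and Pesenti \cite{jp}. From now on the index $i$ runs over the components of both $h$ and $h'$, with degrees $p_i$ and covariances $\xi_i(t)=a_it^{p_i}$. We use freely the standard fact that w.h.p.\ the derivatives of each $h_i$ are bounded in operator norm on bounded sets, uniformly in $N$ (see Proposition 1.6 of \cite{hs2}).

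Let $\NN$ be a real Hilbert space with orthonormal basis $e_1,e_2,\dots$ Start from $\NN$, iterate the substitution $X\mapsto\NN\oplus\bigoplus_i\Sym^{p_i-1}(X)$, and complete the increasing union. The result is a Hilbert space
\beq
\HH=\NN\oplus\bigoplus_i\Sym^{p_i-1}(\HH)\ .
\eeq
It has an orthonormal basis of finite rooted trees, whose inner vertices are labelled by the indices $i$ and whose leaves are labelled by the $e_k$. Let $Z_i(x)$ be the tensor $\sqrt{p_ia_i}\,x^{\otimes(p_i-1)}$, placed in the $i$-th summand, and define
\beq
P_i(x)=\ip x{Z_i(x)}\ ,\qquad\hbox{noting that}\qquad \ip{Z_i(x)}{Z_j(y)}=\delta_{ij}\,\xi_i'(\ip xy)\ .
\label{gram}
\eeq
Unless stated otherwise, $P$ and $Z$ denote the sums over the components of $h$. A contraction $O$ of $\NN$ extends to a contraction $\Gamma(O)$ of $\HH$, acting on all the leaves, with $\Gamma(O)Z_i(x)=Z_i(\Gamma(O)x)$. If $O$ is orthogonal, so is $\Gamma(O)$, and it preserves each $P_i$. For $t\in[0,1]$, the operator $\Gamma(t)=\Gamma(t\,{\rm Id})$ multiplies a tree with $n$ leaves by $t^n$. Every tree has $n\ge1$, because there is no external field.

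\begin{lemma}
Consider a sublinear algorithm, which may also query $h'$, and let $V$ be the span of its queries and answers. There is a random linear isometry $\iota:V\to\HH$ such that
\[
\sup_{x\in V,\ |x|\le1}|h_i(x)-P_i(\iota x)|\to0\ ,
\]
and $|\iota\nabla h_i(x)-\nabla P_i(\iota x)|\le o(1)|x|^{p_i-1}$ uniformly over the queries $(i,x)$. Whenever a query leaves the span of the earlier queries and answers, $\iota$ sends the new direction to the next unused $e_k$.
\end{lemma}

\begin{proof}
Write $h_i(x)=\sqrt{a_i}\,W_i(x^{\otimes p_i})$, where $W_i$ is a Gaussian linear form on $\Sym^{p_i}(\mathbb R^N)$ with covariance $\ip\cdot\cdot/N$. Let $e\odot t$ be the orthogonal projection of $e\otimes t$ on the symmetric tensors.

Consider the $k$-th query $(i,x_k)$, with $p=p_i$. Let $V_k$ be the span of $x_k$ and of all earlier queries and answers. Let $t_k$ be the normalized component of $x_k^{\otimes(p-1)}$ orthogonal to the corresponding tensors of the earlier queries to $h_i$. If this component vanishes, the query is redundant and we skip it. Given the past, the answer reveals exactly the values of $W_i$ on $\mathbb R^N\odot t_k$.

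All the tensors $t_j$, $j\le k$, are built on $V_k$. Hence the spaces $V_k^\perp\odot t_j$ belonging to $h_i$ are orthogonal to each other and to $\Sym^p(V_k)$. The newly revealed subspace, taken orthogonally to the old ones, is therefore
\[
(V_k^\perp\odot t_k)\oplus L_k\ ,\qquad L_k\subset\Sym^p(V_k)\ .
\]
Given the past, $W_i$ has its original law on this subspace. The map $e\mapsto\sqrt p\,e\odot t_k$ is isometric on $V_k^\perp$. So the vector $w_k\in V_k^\perp$ defined by $\ip{w_k}e=\sqrt p\,W_i(e\odot t_k)$ is conditionally Gaussian with covariance ${\rm Id}/N$ on $V_k^\perp$. It is the only new direction contributed by the answer. The $w_k$ are mutually orthogonal, and $\max_k\big||w_k|-1\big|\to0$ by a union bound.

Decomposing $x^{\otimes p}$ along these subspaces gives
\beq
h_i(x)=\sqrt{pa_i}\sum_k\ip{w_k}x\,\ip{t_k}{x^{\otimes(p-1)}}+\sqrt{a_i}\,\Delta_i(x)\ .
\label{dec}
\eeq
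The sum runs over the queries to $h_i$, and $\Delta_i$ collects the contributions of the $L_k$ and of the subspace that is never revealed. Let $v_1,v_2,\dots$ be the Gram-Schmidt basis of $V$ in order of appearance, padded with zeros to length $2K_N$. Fix a unit vector $\theta\in\mathbb R^{2K_N}$ and put $x=\sum_j\theta_jv_j$. The projection of $x^{\otimes p}$ on $L_k$ depends only on the projection of $x$ on $V_k$, which is known before the $k$-th answer. Thus $\Delta_i(x)$ is a sum of conditionally Gaussian martingale increments of total variance at most $1/N$, and
\[
{\rm Prob}(|\Delta_i(x)|>\delta)\le2e^{-N\delta^2/2}\ .
\]
As a function of $\theta$, $\Delta_i$ is a homogeneous polynomial of fixed degree. Its supremum on the sphere is at most twice its maximum on a net of $e^{O(K_N)}$ points. Hence $\Delta_i\to0$ uniformly on the unit ball of $V$.

Define $\iota$ inductively. Send new query directions to unused $e_k$'s, and send $w_k/|w_k|$ to $\iota^{\otimes(p-1)}t_k$ in the $i$-th summand. These images are orthonormal. Then $P_i(\iota x)$ is the first term of (\ref{dec}) with each $w_k$ normalized, and the first claim follows from the Cauchy-Schwarz inequality. For homogeneous polynomials, uniform closeness implies closeness of the derivatives along $V$.

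At a query, $\nabla h_i(x)$ lies in $V$. Also $\nabla P_i(\iota x)=Z_i(\iota x)+DZ_i(\iota x)^*\iota x$ lies in $\iota V$: the first term because $x^{\otimes(p-1)}$ is in the span of the $t_k$, the second because it is a contraction of tensors built on $\iota V$. This gives the second claim.
\end{proof}

We always append queries at the output, so that the lemma applies to it. The next estimate says that $\HH$ contains no gapped stationary points. It is a quantitative counterpart of the theorem of \cite{hs2}, from which we borrow the idea of perturbing the algorithm's own noise. What will matter is that the exponent $5/4$ is smaller than $3/2$.

\begin{lemma}
Let $P=\sum_i\omega_iP_i$ be any nonzero linear combination, and put $\xi=\sum_i\omega_i^2\xi_i$ and $s=\sqrt{\xi''}$. For each compact $I\subset(0,\infty)$ there is $c_1>0$ such that, for all $\eta\ge0$ and all $x\in\HH$ with $|x|^2\in I$,
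\beq
\big|\nabla P(x)-\big(2s(|x|^2)+\eta\big)x\big|\ \ge\ c_1\min(\eta,\eta^{5/4})\ .
\label{nowell}
\eeq
\end{lemma}

\begin{proof}
Let $Z=\sum_i\omega_iZ_i$, let $g(x)$ be the vector on the left of (\ref{nowell}), and put $\Phi=|g|^2$. By density we may assume that $x$ is a finite combination of trees. Let $\NN_0$ be the span of their leaves. Call $\HH_j$ the closed span of the trees with exactly $j$ leaves outside $\NN_0$. At any point of $\HH_0$ the derivative $D=DZ$ preserves each $\HH_j$, and so does $D^*$. It follows that $g$ and $\nabla\Phi=2(Dg)g$ map $\HH_0\setminus\{0\}$ into $\HH_0$.

We follow $\Phi$ along the path $\Gamma(t)x$, parametrized by its squared norm $q$, which increases strictly from zero. Write $x$ for the current point and $\mathsf N$ for the operator that counts leaves. Let $O_\theta$ rotate $\NN_0$ by an angle $\theta$ towards an orthogonal copy of itself. At $\theta=0$ the curve $\Gamma(O_\theta)x$ has a velocity $w\in\HH_1$, and its acceleration is $-\mathsf Nx$ plus an element of $\HH_2$. Both the norm and $\Phi$ are constant on this curve. Differentiating twice, we get $|w|^2=\ip x{\mathsf Nx}$ and $\nabla^2\Phi[w,w]=\ip{\nabla\Phi}{\mathsf Nx}$. Since $t\,\partial_t\Gamma(t)=\mathsf N\Gamma(t)$, the unit vector $v=w/|w|\in\HH_1$ satisfies
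\beq
\frac{d\Phi}{dq}=\frac12\nabla^2\Phi[v,v]=|(Dg)v|^2+\ip g{D^2g[v,v]}\ .
\label{ito}
\eeq

By (\ref{gram}), $J=D/s$ is an isometry of $\HH_1$ into itself. Put $L=(1-J^*)(1-J)=2-J-J^*\ge0$ and $\sigma=|Lv|\le4$. Any derivative of $Z$ with $v$ among its arguments is orthogonal to $\HH_0$. Therefore
\[
(\nabla^2P)v=(D+D^*)v\ ,\qquad \nabla^3P[v,v,g]=2\ip v{D^2Z[v,g]}\ .
\]
The first identity gives $(Dg)v=-(sL+\eta)v$, whose squared norm is at least $s^2\sigma^2+\eta^2$.

For the second term of (\ref{ito}), write $v=JJ^*v+k$. Differentiating (\ref{gram}) gives $\ip{Dv'}{D^2Z[v,g]}=\xi'''(q)\ip xg\ip v{v'}$ for $v'\in\HH_1$. Since $\xi'''=2ss'$, we obtain
\[
\ip g{D^2g[v,v]}=\nabla^3P[v,v,g]-4s'\ip xg=-2s'\ip xg\ip v{Lv}+2\ip k{D^2Z[v,g]}\ .
\]
Let $\tilde v=(1-J)v$. Then $|\tilde v|^2=\ip v{Lv}\le\sigma$ and $k=(1-JJ^*)\tilde v$, so that
\[
|k|^2=|\tilde v|^2-|J^*\tilde v|^2\le2|\tilde v|\,|(1-J^*)\tilde v|\le2\sigma^{3/2}\ .
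\]
The second term of (\ref{ito}) is thus $O(\sigma^{3/4}\Phi^{1/2})$. Let $q_1\in I$ be the final value of $q$. By Young's inequality there is $c_2$, depending only on $\xi$ and $I$, such that
\[
\frac{d\Phi}{dq}\ \ge\ \eta^2-c_2\Phi^{4/5}\qquad\hbox{on }[q_1/2,q_1]\ .
\]
Suppose that $\Phi(q_1)$ is smaller than both $(\eta^2/2c_2)^{5/4}$ and $\eta^2q_1/4$. As $q$ decreases from $q_1$, $\Phi$ then decreases at rate at least $\eta^2/2$, and it is negative at $q_1/2$. This is impossible, and (\ref{nowell}) follows.
\end{proof}

By Lemma 1, inequality (\ref{nowell}) holds up to $o(1)$ for $\sum_i\omega_ih_i$ at the output of any sublinear algorithm. A state without soft longitudinal modes could be moved into the forbidden region by linear response, and this is the idea of the next proof.

\begin{proof}[Proof of Theorem 1]
Equations (\ref{gap}) and (\ref{nowell}) give $x_P\to0$ at once. They also show that, for fixed $\delta\in(0,1]$, every output $x$ with $|x|^2$ in a slightly larger interval satisfies
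\beq
|\nabla F(x)-\delta x|\ge c_1\delta^{5/4}-o(1)\ .
\label{shift}
\eeq
Let $A=\nabla^2F(m)$ and $\Lambda=\eta^2\ip m{(A^2+\eta^2)^{-1}m}$, so that the left side of (\ref{gold}) is $\Lambda/\eta$. The vector $y_0=A(A^2+\eta^2)^{-1}m$ obeys $|Ay_0-m|^2\le\Lambda$ and $|y_0|^2\le\Lambda/\eta^2$.

Fix a small $\kappa>0$. By polynomial approximation, a bounded number of further queries gives a vector $y$ as close to $y_0$ as we like. On the event $\Lambda\le\kappa\eta^{4/5}$ we may thus assume
\[
|Ay-m|\le2\kappa^{1/2}\eta^{2/5}\ ,\qquad |y|\le2\kappa^{1/2}\eta^{-3/5}\ .
\]
Take $\delta=\kappa\eta^{8/5}$ and $x=m+\delta y$, so that $|x-m|\le2\kappa^{3/2}$. Taylor's formula gives
\[
|\nabla F(x)-\delta x|\le\delta|Ay-m|+\delta^2|y|+O(\delta^2|y|^2)+o(1)\le c_3\,\kappa^{3/2}\eta^2+o(1)\ ,
\]
with $c_3$ depending only on $\xi$ and $I$. But (\ref{shift}) requires at least $c_1\kappa^{5/4}\eta^2-o(1)$. For $\kappa$ small, independently of $\eta$, the event therefore has vanishing probability. This proves (\ref{gold}) with $c_0=\kappa$.
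\end{proof}

\bigskip

We now turn to typical states. It is convenient to rescale $m$ to unit length, replacing $h(x)$ by $h(\sqrt q\,x)$ and $\xi(t)$ by $\xi(qt)$. This does not change $u$ and $b$. From here on $\xi',\xi'',\xi'''$ without argument are evaluated at $1$, and
\beq
\chi=1/\sqrt{\xi''}\ ,\qquad B=u+b\ .
\eeq
At a marginal $q$ we have $\chi=(1-q)/q$, and the left side of (\ref{gap}) vanishes together with its derivative. In the new units the TAP equation and the Hessian are then
\beq
\nabla h(m)=\frac2\chi\,m\ ,\qquad M=\nabla^2h(m)-\frac2\chi-2\chi\,\xi'''\,m\otimes m\ .
\label{M}
\eeq
The threshold state has
\beq
b=\chi\ ,\qquad bB\,\xi'=1\ ,\qquad u=\chi(\xi''-\xi')/\xi'>0\ ,
\label{th1}
\eeq
and (\ref{mc}) says that the polynomial
\beq
\varrho(c)=B(B-uc)\,\xi'(c)/c
\eeq
is at most one on $[0,1]$. Note that $\varrho(1)=1$ and $\varrho'(1)=0$.

Let us check the examples mentioned above. For $r=p+1$, $\varrho$ is a product of linear factors that are positive on $(0,1]$. It is log-concave, so (\ref{mc}) holds. At $\e=0$ we have $\varrho(c)=c^{p-2}[p-1-(p-2)c]$, whose maximum at $c=1$ is unique and nondegenerate for $p\ge3$. So (\ref{mc}) holds in the setting of Theorem 3 for small $\e$. On the other hand $\varrho''(1)>0$ when $\xi'\xi'''>2\xi''(\xi''-\xi')$. This happens in the $3+12$ model with $\xi_3'(1)=5\,\xi_{12}'(1)$, and there (\ref{mc}) fails.

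For a component of $h$, put $\psi_i(c)=\xi_i'(c)$ and $\pi_i(c)=u\xi_i(c)+bc\,\xi_i'(c)$. For a component of $h'$, put $\psi_i=\pi_i=0$. By a {\it landscape of type} $(u,b,\lambda)$ we mean a real Hilbert space with orthonormal vectors $m,e_1,e_2,\dots$, continuous polynomial maps $z_i$ whose values are orthogonal to all of these vectors, and functions $P_i$, such that
\beq
P_i(x)=\pi_i(c_x)+\ip x{z_i(x)}\ ,\qquad
\ip{z_i(x)}{z_j(y)}=\delta_{ij}\,\xi_i'(\ip xy)-\lambda\,\psi_i(c_x)\psi_j(c_y)\ .
\label{type}
\eeq
Here $c_x=\ip xm$. A probe is run in such a landscape by using $\nabla P_i$ for the gradients and the $e_k$ for the Gaussian vectors.

\begin{lemma}
(a) The readings of a probe in a landscape of type $(u,b,\lambda)$ are polynomials in $u,b,\lambda$ that depend only on the probe and on the $\xi_i$. If $x$ is generated by a probe, so is $z_i(x)$.

(b) In a typical state the readings converge to those of type $(u,b,1/\xi')$.
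\end{lemma}

\begin{proof}
(a) Suppose that $x=am+e+\sum_j\rho_jz_{i_j}(x_j)$, where $e$ is a combination of the $e_k$ and the $x_j$ are earlier vectors. Differentiating (\ref{type}) gives
\beq
\nabla P_i(x)=z_i(x)+\pi_i'(c_x)\,m+\sum_j\rho_j\left[\delta_{ii_j}\xi_i''(\ip x{x_j})\,x_j-\lambda\,\psi_i'(c_x)\psi_{i_j}(c_{x_j})\,m\right]\ .
\label{rule}
\eeq
By induction every vector of the probe has the assumed form, and all scalar products are determined by (\ref{type}) as polynomials. Solving (\ref{rule}) for $z_i(x)$ gives the second assertion.

(b) By Gaussian regression, the conditioned components can be realized from unconditioned ones as
\[
h_i(x)-\psi_i(c_x)\,\ip x{\nabla h(m)}/\xi'+\pi_i(c_x)\ ,
\]
up to a polynomial in $c_x$ whose coefficients are linear in $h(m)$ and $\ip m{\nabla h(m)}$, and hence tend to zero. A probe on the conditioned disorder is thus an algorithm on the unconditioned one, with first query $m$. Apply Lemma 1. The vector $m$ and the Gaussian vectors go to orthonormal elements of $\NN$, up to $o(1)$, and $\nabla h(m)$ goes to $\nabla P(\iota m)=Z(\iota m)$. By induction, the probe goes to the same probe in $\HH$ equipped with $z_i(x)=Z_i(x)-\psi_i(c_x)Z(\iota m)/\xi'$. These maps satisfy (\ref{type}) with $\lambda=1/\xi'$.
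\end{proof}

\begin{proof}[Proof of Theorem 2, necessity]
Suppose that the state is reproducible. Probes measure $|m|^2$ and $|\nabla F(m)|^2$, so Theorem 1 applies and the state is marginal. They also measure the moments $\ip m{M^km}$, so (\ref{gold}) must hold in the typical state too, with another constant.

In the typical state, split $M$ into radial and tangential blocks. The tangential block is a GOE matrix with spectral edge $2/\chi$, shifted by $-2/\chi$. The radial entry tends to $\pi''(1)-2/\chi-2\chi\xi'''$. The off-diagonal vector is centered, isotropic, Gaussian and independent of the GOE block. Regressing it on the tangential gradient, we find that its squared norm tends to
\beq
\alpha^2=\xi''+\xi'''-\xi''^2/\xi'\ .
\eeq
Since $\xi''=\sum_p(p-1)\xi_p'$ and $\xi''+\xi'''=\sum_p(p-1)^2\xi_p'$, we have $\alpha^2>0$ in a mixed model. The Stieltjes transform of the semicircle law equals $\chi$ at the edge. By the Schur complement formula, the reciprocal of $\ip m{(M-i\eta)^{-1}m}$ tends, as $N\to\infty$ and then $\eta\to0$, to
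\beq
W=\pi''(1)-\frac2\chi-2\chi\xi'''+\chi\alpha^2=(b-\chi)\,\alpha^2\ .
\label{W}
\eeq
The last equality follows from $\pi''(1)=B\xi''+b(\xi''+\xi''')$ and $\pi'(1)=B\xi'+b\xi''=2\chi\xi''$. The divergence in (\ref{gold}) forces $W=0$. So $b=\chi$, which is the Ward identity.

It remains to prove (\ref{mc}). Suppose that it fails. We shall follow the state under a change of the disorder, in the spirit of \cite{bfp}, and arrive at a gapped state. Choose $\theta\in(0,1)$ such that $1/\theta$ is a regular value of $\varrho$ smaller than $\max_{[0,1]}\varrho$. Let $c$ be the largest solution of $\varrho(c)=1/\theta$ in $(0,1)$, and put $d=B-uc>0$. Since $\varrho(1)=1$, we have $\varrho'(c)<0$. Equivalently,
\beq
\theta\,\xi'(c)=\frac c{Bd}\ ,\qquad d^2\,\theta\,\xi''(c)<1\ .
\label{root}
\eeq

The Hamiltonian $\tilde h=\theta h+\sqrt{\theta(1-\theta)}\,h'$ has covariance function $\theta\xi$. In the threshold landscape, where $\lambda=bB$, it corresponds to $\tilde P(x)=\theta\pi(c_x)+\ip x{\tilde z(x)}$, with $\tilde z$ the same combination of the $z_i$. We have
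\[
\ip{\tilde z(x)}{\tilde z(y)}=\theta\,\xi'(\ip xy)-\theta^2\,bB\,\xi'(c_x)\xi'(c_y)\ .
\]
By Lemma 3, probes generate the vectors
\[
x_0=cm+\sqrt{c-c^2}\,e_1\ ,\qquad x_{k+1}=cm+d\,\tilde z(x_k)\ .
\]
All of them have overlap $c$ with $m$. By (\ref{root}),
\[
\ip{x_{k+1}}{x_{l+1}}=G(\ip{x_k}{x_l})\ ,\qquad G(t)=uc^2/B+d^2\theta\,\xi'(t)\ .
\]
Here $G(c)=c$, $G(0)\ge0$, and $0\le G'\le G'(c)<1$ on $[0,c]$. Therefore $|x_k|^2=c$ for all $k$. Since $\ip{x_1}{x_0}=c^2\in[0,c]$, we also get $|x_{k+1}-x_k|\to0$. Finally, (\ref{rule}) gives
\[
\nabla\tilde P(x_{k+1})=\frac{x_{k+2}}d+d\theta\,\xi''(\ip{x_{k+1}}{x_k})\,x_k+\left[\theta\pi'(c)-\frac cd-d\theta^2bB\,\xi'(c)\xi''(c)\right]m\ .
\]
The bracket vanishes, by (\ref{root}) and $\pi'(c)=B\xi'(c)+bc\,\xi''(c)$. Hence $\nabla\tilde P(x_k)-\tilde\mu x_k\to0$, where
\[
\tilde\mu=1/d+d\theta\,\xi''(c)>2\sqrt{\theta\,\xi''(c)}\ .
\]
Run the probe that computes $x_k$ after the reproducing algorithm. For large fixed $k$ this is a sublinear algorithm whose output violates (\ref{nowell}) for $\tilde h$, a contradiction.
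\end{proof}

\bigskip

For the converse we must find in $\HH$ a point that looks as if the disorder had been conditioned on it. We first work slightly inside the allowed region, with any $u,b>0$ such that
\beq
b^2\xi''<1\ ,\qquad B(B-uc)\,\xi'(c)<c\quad\hbox{for }0<c\le1\ .
\label{strict}
\eeq
In particular $y_0=1/(bB)-\xi'$ is positive. For a bounded function $a$ on $[0,\infty)$ we write $\hat a(\zeta)=\zeta\int_0^\infty e^{-\zeta t}a(t)\,dt$. We begin by solving an equation of mode-coupling type among the completely monotone functions, a class used for such equations by G\"otze and Sj\"ogren \cite{gs}.

\begin{lemma}
Assume (\ref{strict}). There is a smooth nonincreasing function $C$ on $(0,\infty)$, with bounded derivative, $C(0)=1$ and $C(\infty)=0$, and there are continuous paths $\gamma_t\in\HH$ and $n_t\in\NN$, $t\ge0$, such that
\beq
\ip{\gamma_t}{\gamma_{t'}}=C(|t-t'|)\ ,\qquad
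\gamma_t=n_t+bZ(\gamma_t)+\int_0^tR(t-t')Z(\gamma_{t'})\,dt'\ ,\qquad R=-uC'\ .
\label{path}
\eeq
These paths use only leaves $e_k$ with $k$ odd.
\end{lemma}

\begin{proof}
Let $\cal K$ be the set of probability measures $\nu$ on $[0,\infty)$ with mean at most $\bar\omega=b^2y_0/(1-b^2\xi'')$. It is convex and weakly compact. Given $\nu\in\cal K$, put
\[
C(t)=\int e^{-\omega t}d\nu(\omega)\ ,\qquad k(t)=\xi'(C(t))+y_0e^{-t}\ .
\]
Then $k$ is the Laplace transform of a positive measure of mass $1/(bB)$ and first moment at most $\xi''\bar\omega+y_0$.

The functions $\int\zeta(\zeta+\omega)^{-1}d\nu(\omega)$, with $\nu$ a finite positive measure on $[0,\infty)$, are exactly the bounded complete Bernstein functions, and complete Bernstein functions are closed under composition (\cite{ssv}, Chapters 6 and 7). Hence there is a unique positive measure $\nu_1$ with
\[
\int\frac\zeta{\zeta+\omega}\,d\nu_1(\omega)=\frac{B^2\,\hat k(\zeta)}{1+uB\,\hat k(\zeta)}\ .
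\]
At $\hat k=1/(bB)$ the right side equals $1$, and its derivative with respect to $\hat k$ is $b^2$. Letting $\zeta\to\infty$, we see that $\nu_1$ has mass one and mean at most $b^2(\xi''\bar\omega+y_0)=\bar\omega$. The map $\nu\mapsto\nu_1$ of $\cal K$ into itself is continuous, because weak convergence gives pointwise convergence of $C$ and $\hat k$. By the Schauder-Tychonoff theorem it has a fixed point, for which
\beq
\hat C=B\,(B-u\hat C)\,\hat k\ .
\label{mct}
\eeq
As $\zeta\to0$ this says that $c=C(\infty)$ solves $c=B(B-uc)\xi'(c)$. By (\ref{strict}), $C(\infty)=0$.

Let $(\RR a)(t)=b\,a(t)+\int_0^tR(t-t')a(t')\,dt'$. This operator multiplies Laplace transforms by $B-u\hat C$. Letting it act on both arguments of a kernel on $[0,\infty)^2$, we claim that
\beq
C(|t-t'|)=(\RR\otimes\RR)\,k(|t-t'|)+\frac uB\,C(t)C(t')\ .
\label{kernel}
\eeq
Indeed, the double Laplace transform of $a(|t-t'|)$ is $[\hat a(\zeta)/\zeta+\hat a(\zeta')/\zeta']/(\zeta+\zeta')$. By (\ref{mct}), the transform of the left side minus that of the first term on the right is $(u/B)\hat C(\zeta)\hat C(\zeta')/(\zeta\zeta')$, as required.

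Choose a continuous path $n_t$, in the span of the odd $e_k$, with the positive semidefinite Gram kernel
\[
S(t,t')=(\RR\otimes\RR)\,y_0e^{-|t-t'|}+\frac uB\,C(t)C(t')\ .
\]
Put $\gamma^0=0$ and $\gamma^{j+1}=n+\RR Z(\gamma^j)$. By (\ref{gram}) and induction, $\ip{\gamma^j_t}{\gamma^l_{t'}}=C_{\min(j,l)}(t,t')$, where $C_0=0$ and
\[
C_{j+1}=S+(\RR\otimes\RR)\,\xi'(C_j)\ .
\]
By (\ref{kernel}), $C(|t-t'|)$ is a fixed point of this recursion. All the kernels involved are pointwise nonnegative, so $0\le C_j\le C$ and
\[
0\le C-C_{j+1}\le\xi''\,(\RR\otimes\RR)(C-C_j)\ .
\]
In the supremum norm with weight $e^{-\zeta(t+t')}$, the operator on the right has norm at most $\xi''(B-u\hat C(\zeta))^2$. This tends to $b^2\xi''<1$ as $\zeta\to\infty$. Thus $C_j\to C$ locally uniformly, and $\gamma^j$ converges locally uniformly to a path satisfying (\ref{path}).
\end{proof}

The relation $R=-uC'$ is the fluctuation-dissipation relation announced at the beginning. To let the starting time recede to $-\infty$, we use an ultrapower $\HH^*$ of $\HH$. Its elements are the bounded sequences $(x_T)_{T\in\mathbb N}$, modulo null sequences, with scalar products taken as limits along a fixed free ultrafilter. The maps $Z_i$, $P_i$ and their derivatives act term by term, and (\ref{gram}) persists.

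\begin{lemma}
Assume (\ref{strict}). With $m=(\gamma_T)_T$, the even $e_k$, and the functions $P_i$, the space $\HH^*$ is a landscape of type $(u,b,bB)$.
\end{lemma}

\begin{proof}
For $t\le0$ we now write $\gamma_t$ for the element $(\gamma_{T+t})_T$ of $\HH^*$, so that $\gamma_0=m$. Let $\cal F$ be the closed span of all the $Z_i(x)$, $x\in\HH^*$. For $w\in\cal F$ put $\varphi(t)=\ip w{Z(\gamma_t)}$, and define
\[
R^-\varphi(t)=\int_{-\infty}^tR(t-t')\varphi(t')\,dt'\ ,\qquad R^+\varphi(t)=\int_t^0R(t'-t)\varphi(t')\,dt'\ .
\]
Equation (\ref{path}) gives
\beq
\ip w{\gamma_t}=b\,\varphi(t)+R^-\varphi(t)\ .
\label{fw}
\eeq
The limit in $T$ commutes with the integral, because $R$ is integrable and the shifted paths are bounded and equicontinuous.

Let $\cal A$ be the class of absolutely continuous functions on $(-\infty,0]$ that vanish at $-\infty$ and have an integrable derivative. The vectors $w$ with $\varphi\in\cal A$ form a dense subspace of $\cal F$, since they include every $Z(\gamma_t)$ and every vector orthogonal to all of these. For such $w$ define
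\[
Uw=w-u\,Y\ ,\qquad Y=\varphi(0)\,m-\int_{-\infty}^0\dot\varphi(t)\,\gamma_t\,dt\ .
\]
Integration by parts gives
\[
u\ip Y{\gamma_t}=u\int_{-\infty}^0\varphi(t')\,\partial_{t'}C(|t-t'|)\,dt'=R^-\varphi(t)-R^+\varphi(t)\ .
\]
So $U$ reverses the direction of time in (\ref{fw}):
\beq
\ip{Uw}{\gamma_t}=b\,\varphi(t)+R^+\varphi(t)\ .
\label{bw}
\eeq

We compute $|Uw|^2-|w|^2=-u\ip Y{w+Uw}$ from (\ref{fw}) and (\ref{bw}). The term $2b\varphi$ contributes $b\varphi(0)^2$ to $\ip Y{w+Uw}$. The term $R^-\varphi$ contributes
\[
\varphi(0)R^-\varphi(0)-\int\dot\varphi\,R^-\varphi=\int\varphi\,R^-\dot\varphi=\int\dot\varphi\,R^+\varphi\ .
\]
The term $R^+\varphi$ contributes the opposite amount, since $R^+\varphi(0)=0$. Therefore
\beq
|Uw|^2=|w|^2-ub\,\ip w{Z(m)}^2\ ,\qquad \ip{Uw}m=b\,\ip w{Z(m)}\ .
\label{iso}
\eeq
In particular $U$ extends by continuity to all of $\cal F$, and (\ref{iso}) still holds.

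Recall that $\ip{Z_i(x)}{Z(m)}=\psi_i(c_x)$, and define
\[
z_i(x)=UZ_i(x)-b\,\psi_i(c_x)\,m\ .
\]
These vectors are orthogonal to $m$ and to the even $e_k$. By (\ref{iso}) their scalar products are those of (\ref{type}), with $\lambda=ub+b^2=bB$.

It remains to identify $P_i$. Suppose that $c(t)=\ip x{\gamma_t}$ belongs to $\cal A$. For $w=Z_i(x)$ we then have $\varphi=\psi_i(c)\in\cal A$, and
\[
\ip x{Z_i(x)-UZ_i(x)}=u\int_{-\infty}^0\psi_i(c(t))\,\dot c(t)\,dt\ .
\]
This equals $u\xi_i(c_x)$ for a component of $h$, and zero for a component of $h'$. Hence $P_i(x)=\pi_i(c_x)+\ip x{z_i(x)}$. Such $x$ form a dense subspace, by the same argument as before, so the identity holds everywhere.
\end{proof}

Typical states have $\lambda=1/\xi'$, whereas the trajectory gives $\lambda=bB$. By (\ref{th1}), the Ward identity makes the two agree.

\begin{proof}[Proof of Theorem 2, sufficiency]
Let $(u,b)$ be the threshold parameters and assume (\ref{mc}). For $0<\kappa<1$ the pair $(\kappa u,\kappa b)$ satisfies (\ref{strict}). Lemma 5 gives a landscape of type $(\kappa u,\kappa b,\lambda)$ with $\lambda=\kappa^2/\xi'$. By Lemma 3, its readings tend to those of the typical threshold state as $\kappa\to1$.

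We also need the Hessian in this landscape. Let $z$ be the sum of the $z_i$ over the components of $h$, and let $y=\theta m+y_\perp$ with $y_\perp\perp m$. From (\ref{type}),
\[
\nabla^2P(m)[y,y]=\kappa\,\pi''(1)\,\theta^2+2\ip{y_\perp}{Dz(m)y}\ ,\qquad
|Dz(m)y|^2=\xi''|y_\perp|^2+(\xi''+\xi'''-\lambda\xi''^2)\,\theta^2\ .
\]
Use $2\ip{y_\perp}{Dz\,y}\le|y_\perp|^2/\chi+\chi|Dz\,y|^2$. The operator $M$ of (\ref{M}), with $P$ in place of $h$, then satisfies
\[
\ip y{My}\le\theta^2\left[\kappa\,\pi''(1)-\frac2\chi-2\chi\xi'''+\chi(\xi''+\xi'''-\lambda\xi''^2)\right]\ .
\]
As $\kappa\to1$ the bracket tends to the number $W$ of (\ref{W}), which is zero.

Fix finitely many probes and $\delta>0$. Choose $\kappa$ close to one, then a suitable $T$, and then a unit vector $x\in\HH$ close to $\gamma_T$ that is a finite combination of trees with odd leaves. In this way the chosen readings at $x$ are within $\delta$ of the threshold values, and $M\le\delta$ at $x$.

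By polarization, $x$ is obtained from finitely many $e_k$ by linear combinations and applications of the $Z_i$ belonging to $h$. By (\ref{rule}) with $u=b=\lambda=0$, each application of $Z_i$ can be replaced by a gradient and a linear combination. Run the resulting finite program in $\mathbb R^N$, on $h$ and on Gaussian vectors, and call the output $m$. Lemma 1 gives $\iota m=x+o(1)$, up to a relabelling of the leaves, and shows that the readings at $m$ converge to those at $x$.

To bound the top eigenvalue at $m$, apply $\lceil\log^2N\rceil$ steps of the power method to $M+{\rm const}$, from a fresh Gaussian vector. This gives a unit vector $y$ with $\ip y{My}\ge\lambda_{\max}(M)-o(1)$. The extended algorithm, which is used only in the analysis, is still sublinear, and it has the same $\iota m$. By Lemma 1, $\ip y{My}\le\delta+o(1)$.

Readings are polynomials of bounded degree in the coefficients of a probe, so it is enough to treat the countably many probes with rational coefficients. Letting the number of probes and $1/\delta$ grow slowly enough with $N$ completes the proof, for any prescribed $K_N\to\infty$.
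\end{proof}

\bigskip

We finally come to the weakly perturbed model, where typicality need not be assumed. The reason is that an algorithm that reaches a marginal point of $h_p$ has no freedom left to bias the gradient of $h_r$. In the next lemma $\xi_p(t)=t^p$, $\xi_r(t)=t^r$, $s=\sqrt{\xi_p''}$ and $s_1=s(1)$.

\begin{lemma}
Consider a sequence of unit vectors $x\in\HH$ along which $P_p(x)\to2s_1/p$. Put $v=\nabla P_r(x)$ and $J=DZ_p(x)/s_1$. Up to errors that vanish for each fixed $k$, the vectors $v_k=J^kv/\sqrt r$ are orthonormal, orthogonal to $x$, and satisfy
\[
\nabla^2P_p(x)\,v_k=s_1(v_{k+1}+v_{k-1})\ ,\qquad v_{-1}=0\ .
\]
\end{lemma}

\begin{proof}
Let $x^{(n)}$ and $Z^{(n)}$ be the components of $x$ and $Z_p(x)$ with $n$ leaves, and put $q(t)=\ip x{\Gamma(t)x}$. By (\ref{gram}), $\sum_nt^n|Z^{(n)}|^2=\xi_p'(q(t))$. Expanding the square, with $s=s(q(t))$, we find
\beq
\sum_n\int_0^1\frac s2\,\big|x^{(n)}-Z^{(n)}/s\big|^2\,d(t^n)=\int_0^1s(q)\,dq-P_p(x)\ \longrightarrow\ 0\ .
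\label{deficit}
\eeq
Fix $q_0\in(0,1)$ and let $q(t_0)=q_0$. For $t_1\le t_0$ we have $|\Gamma(t_1)x|^2\le q_0$. For $t_1>t_0$, Jensen's inequality and (\ref{deficit}) give, uniformly in $t_1$,
\[
\Gamma(t_1)x-\Gamma(t_0)x=\int_{t_0}^{t_1}\frac1s\,d\big[Z_p(\Gamma(t)x)\big]+o(1)\ .
\]
After an integration by parts, the right side is an integral of $Z_p(\Gamma(t)x)$ against a measure of total variation at most $2/s(q_0)$.

Call a bounded sequence $y$ {\it transverse} if $\sup_t|\ip{\Gamma(t)x}y|\to0$. Since $q_0$ is arbitrary, we have shown that $y$ is transverse whenever $\sup_t|\ip{Z_p(\Gamma(t)x)}y|\to0$. This has two consequences.

First, every bounded sequence in the $r$-th summand of $\HH$ is transverse. So $DZ_r(x)^*x\to0$, and $v=Z_r(x)+o(1)$ is transverse, with $|v|^2\to r$ and $J^*v\to0$.

Second, if $y$ is transverse, so are $Jy$ and $D^2Z_p(x)[y,w]$ for any bounded $w$. Indeed, their scalar products with $Z_p(\Gamma(t)x)$ contain the factor $\ip{\Gamma(t)x}y$. For transverse $y$ we therefore have
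\[
\nabla^2P_p(x)\,y=s_1(J+J^*)y+o(1)\ ,\qquad J^*Jy=y+o(1)\ .
\]
The lemma follows by induction on $k$.
\end{proof}

\begin{proof}[Proof of Theorem 3]
The bound $f^*\ge f_{th}$ follows from Theorem 2, since (\ref{mc}) holds for small $\e$. For the other bound, note that $q_\e$ converges to a simple zero of the unperturbed $x_P$. Rescale $m$ to unit length, and multiply $h$ and $\e$ by factors with positive limits. We may then assume that $h=h_p+\e h_r$ and $\xi(t)=t^p+\e^2t^r$, with the TAP equation and Hessian given by (\ref{M}). Writing $E=h(m)$ and $E_{th}$ for its threshold value, we must show that $E\ge E_{th}-o(\e^2)$.

Take any sequence $\e_n\to0$, and for each $n$ an algorithm as in the statement. Extend it so that it computes $(\nabla^2h_p(m))^k\nabla h_r(m)$ for $k\le n$. Choose $N$ and an outcome for which the derivatives of $h_p$ and $h_r$ obey the standard bounds, and all the errors in the hypotheses and in Lemma 1 are $o(\e_n^2)$. From here on, limits refer to $n\to\infty$.

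Euler's identity and the TAP equation give
\[
\nabla^2h(m)\,m=(p-1)\nabla h(m)+\e(r-p)\nabla h_r(m)\ ,\qquad
\nabla^2h(m)[m,m]=(p+r-1)\frac2\chi-prE+o(\e^2)\ .
\]
The second identity also holds in the typical threshold state, where $\ip m{Mm}\to-\chi\alpha^2$ by (\ref{W}). Subtracting, we get
\beq
\ip m{Mm}=-\chi\alpha^2-pr\,(E-E_{th})+o(\e^2)\ ,\qquad \chi\alpha^2=\e^2(r-p)^2\,\frac r{s_1}+o(\e^2)\ .
\label{radial}
\eeq

The TAP equation implies $h_p(m)\to2s_1/p$, so Lemma 6 applies to $x=\iota m/|m|$. Fix an integer $K$. By that lemma and the extra queries, there is $y\in V$, orthogonal to $m$, with
\[
\iota y=\frac{\sqrt r}{s_1}\sum_{k=0}^{K-1}\Big(1-\frac kK\Big)v_k+o(1)\ .
\]
It satisfies $\ip y{\nabla h_r(m)}\to r/s_1$ and $\ip y{My}\to-(1+1/K)\,r/s_1$. Test the stability condition on the vector $m+\e(r-p)y$:
\[
\ip m{Mm}+\e^2(r-p)^2\,\frac r{s_1}\Big(1-\frac1K\Big)\le o(\e^2)\ .
\]
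Together with (\ref{radial}), this gives $\liminf(E-E_{th})/\e^2\ge-(r-p)^2/(ps_1K)$. Since $K$ is arbitrary, the theorem follows.
\end{proof}

\bigskip

The picture that emerges is the following. A state that can be found with $o(N)$ gradients must be critical in two ways: its Plefka parameter vanishes, and its longitudinal susceptibility diverges. The first condition removes both the gapped supersymmetric states and the supersymmetry-breaking states with $x_P>0$, however numerous they are. It still leaves a continuum of marginal states. Among the typical ones, equation (\ref{W}) shows that the inverse longitudinal susceptibility is proportional to the violation of the Ward identity, so the second condition leaves only the threshold. Finally, when (\ref{mc}) fails, a threshold state would lead the algorithm to a gapped state of a correlated Hamiltonian, and then it is out of reach as well.

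These results do not say that gradient flow or Langevin dynamics ends at the threshold, nor that marginal solutions at other free energies cannot be found. They say that any such solution found by a sublinear algorithm can be told apart from a typical one by a finite experiment. For this class of algorithms, this settles the question of typicality raised in \cite{kd} away from the threshold. Our statements concern approximate solutions and access to the disorder through gradients, and we make no claim about the quenched number of exact solutions. We also do not expect the exponent $1/5$ in (\ref{gold}) to be optimal, since typical threshold states give $1/2$.

In conclusion, we have classified the typical TAP states of mixed spherical spin-glasses in zero field that can be reproduced with $o(N)$ gradient queries. In the $3+4$ model, at every temperature and for every nonzero strength of the perturbation, they are exactly the marginal supersymmetric states. The threshold proposed in \cite{agc} is thus the only level at which such an algorithm can satisfy the Edwards hypothesis, in the form considered here, and at that level a suitable algorithm does satisfy it.

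\begin{thebibliography}{99}

\bibitem{tap} D.J. Thouless, P.W. Anderson and R.G. Palmer, Phil. Mag. {\bf 35}, 593 (1977).

\bibitem{kpv} J. Kurchan, G. Parisi and M.A. Virasoro, J. Phys. I France {\bf 3}, 1819 (1993).

\bibitem{cs} A. Crisanti and H.-J. Sommers, J. Phys. I France {\bf 5}, 805 (1995).

\bibitem{ck} L.F. Cugliandolo and J. Kurchan, Phys. Rev. Lett. {\bf 71}, 173 (1993).

\bibitem{sellke} M. Sellke, {\it The threshold energy of low temperature Langevin dynamics for pure spherical spin glasses}, arXiv:2305.07956.

\bibitem{edwards} A. Barrat, J. Kurchan, V. Loreto and M. Sellitto, Phys. Rev. Lett. {\bf 85}, 5034 (2000).

\bibitem{agc} A. Annibale, G. Gualdi and A. Cavagna, {\it Coexistence of supersymmetric and supersymmetry-breaking states in spherical spin-glasses}, arXiv:cond-mat/0406466.

\bibitem{abm} T. Aspelmeier, A.J. Bray and M.A. Moore, Phys. Rev. Lett. {\bf 92}, 087203 (2004).

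\bibitem{pr} G. Parisi and T. Rizzo, {\it On supersymmetry breaking in the computation of the complexity}, arXiv:cond-mat/0401509.

\bibitem{aba} A. Auffinger and G. Ben Arous, Ann. Probab. {\bf 41}, 4214 (2013).

\bibitem{ffr} G. Folena, S. Franz and F. Ricci-Tersenghi, Phys. Rev. X {\bf 10}, 031045 (2020).

\bibitem{lang} J. Lang, V. Citro, L. Leuzzi and F. Ricci-Tersenghi, {\it Aging phase diagram and exact asymptotic energies of mixed spherical spin glasses}, arXiv:2608.20623.

\bibitem{kd} J. Kent-Dobias, {\it Arrangement of nearby minima and saddles in the mixed spherical energy landscapes}, arXiv:2306.12779.

\bibitem{subag} E. Subag, Comm. Pure Appl. Math. {\bf 74}, 1021 (2021).

\bibitem{hs1} B. Huang and M. Sellke, {\it Tight Lipschitz hardness for optimizing mean field spin glasses}, arXiv:2110.07847.

\bibitem{hs2} B. Huang and M. Sellke, {\it Strong low degree hardness for stable local optima in spin glasses}, arXiv:2501.06427.

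\bibitem{kurchan} J. Kurchan, J. Phys. I France {\bf 2}, 1333 (1992).

\bibitem{bbk} L. Berthier, J.-L. Barrat and J. Kurchan, Phys. Rev. E {\bf 61}, 5464 (2000).

\bibitem{plefka} T. Plefka, J. Phys. A {\bf 15}, 1971 (1982).

\bibitem{bolt} E. Bolthausen, Commun. Math. Phys. {\bf 325}, 333 (2014).

\bibitem{jp} C. Jones and L. Pesenti, {\it Fourier analysis of iterative algorithms}, arXiv:2404.07881.

\bibitem{bfp} A. Barrat, S. Franz and G. Parisi, J. Phys. A {\bf 30}, 5593 (1997).

\bibitem{gs} W. G\"otze and L. Sj\"ogren, J. Math. Anal. Appl. {\bf 195}, 230 (1995).

\bibitem{ssv} R.L. Schilling, R. Song and Z. Vondra\v cek, {\it Bernstein Functions: Theory and Applications}, 2nd ed. (De Gruyter, Berlin, 2012).

\end{thebibliography}

\end{document}
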